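# A Short Proof and a Correction of the Minimum-Variance Theorem for Two-Point Zeroth-Order Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we simplify and correct the main theorem of Ma & Huang (2025) on the asymptotic variance of the two-point gradient estimator. That theorem asserts an upper bound, two equality conditions, and a lower bound. We prove the upper bound and both equality conditions at full strength in a few lines, using one scalar covariance. The lower bound cannot be proved, because it is false in every dimension $d\ge2$, as we show by explicit counterexamples. The same short proof gives the best possible replacement in terms of the fourth moment. Additionally, we identify two modified problems for which the original lower bound is valid. Their minimizers are exactly the fixed-length perturbations and the directionally aligned perturbations, respectively.

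## 1 Introduction

*Zeroth-order optimization* minimizes a differentiable function $f:\mathbb R^d\to\mathbb R$ using only its values (Spall, 1992; Duchi et al., 2015; Nesterov & Spokoiny, 2017). Its basic tool is the two-point estimator

$$\hat\nabla f(x;v):=\frac{f(x+\mu v)-f(x)}{\mu}\,v,$$

where the perturbation $v$ is drawn from a distribution $V$ with $\mathbb E\,vv^\top=\delta I_d$. Write $a=\nabla f(x)$. As $\mu\to0$, the estimator tends to $vv^\top a$, whose mean squared error is $J_V(a)+(1-2\delta)\|a\|^2$, where

$$J_V(a):=\mathbb E\,a^\top(vv^\top)^2a=\mathbb E\big[\|v\|^2(a^\top v)^2\big].$$

Let $\rho_V:=\mathbb E\|v\|^4-\delta^2d^2$. The main result of Ma & Huang (2025, Theorem 2.2) makes three assertions for every such $V$ and every $a\in\mathbb R^d$:

- **(U)** $J_V(a)\le\delta^2d\|a\|^2+\frac{\|a\|^2}{2}\rho_V+\frac{\|a\|^2}{2}\sqrt{\rho_V^2+4\delta^2(d-1)\rho_V}$.
- **(E)** $J_V(a)=\delta^2d\|a\|^2$ if $\|v\|^2=\delta d$ almost surely, or if $(a^\top v)^2=\delta\|a\|^2$ almost surely.
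- **(L)** $J_V(a)\ge\delta^2d\|a\|^2$.

Their argument, the only one we know of, derives and solves a quadratic inequality for $J_V(a)$. It then proceeds by contradiction and by case analysis. This prompts our first question:

> *Q1: Can the variance bound be obtained directly?*

**Contribution 1**: We prove (U) and (E), with the same constants and no added hypotheses, by a short scalar argument (Theorem 2.2). The key is to split $\|v\|^2$ into its parts along $a$ and orthogonal to $a$, and to take the covariance of their sum with their difference. The argument also gives a lower bound, but one smaller than (L). This raises a second question:

> *Q2: Is (L) true, and in what sense are the two families in (E) optimal?*

**Contribution 2**: We show that (L) is false for every $d\ge2$. **We therefore do not prove the theorem exactly as printed, and no such proof exists.** Both ends of our two-sided bound are attained for every finite value of $\rho_V$, so it is the strongest correct statement in these parameters (Proposition 3.2).

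**Contribution 3**: We show that (L) holds in the worst case over directions $a$, and also for fixed $a$ under a correlation condition. In each setting, one of the two conditions in (E) is necessary and sufficient for optimality (Proposition 4.1).

### 1.1 Paper Structure

Section 2 contains the main theorem and its complete proof. Section 3 refutes (L) and establishes sharpness, and Section 4 gives the valid forms of (L). The appendices cover earlier work, the proofs of the two propositions, and the scope of our results.

## 2 The Derivation of the Variance Bound

We keep the only hypothesis of Ma & Huang (2025), together with their name for it.

**Assumption 2.1** ($\delta$-Unbiasedness). *The random vector $v\sim V$ in $\mathbb R^d$ satisfies $\mathbb E\,vv^\top=\delta I_d$, where $\delta>0$.*

**Theorem 2.2.** *Suppose that Assumption 2.1 holds, and let $a\in\mathbb R^d$. If $\rho_V<\infty$, then*

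$$\Big|J_V(a)-\Big(\delta^2d+\frac{\rho_V}{2}\Big)\|a\|^2\Big|\le\frac{\|a\|^2}{2}\sqrt{\rho_V^2+4\delta^2(d-1)\rho_V}.\tag{1}$$

*Whether or not $\rho_V$ is finite, $J_V(a)=\delta^2d\|a\|^2$ under either of the following conditions:*

*(a) (Fixed length) $\|v\|^2=\delta d$ almost surely.*

*(b) (Directional alignment) $(a^\top v)^2=\delta\|a\|^2$ almost surely.*

*Remark.* The upper half of Eq. (1) is exactly (U), which says nothing when $\rho_V=\infty$. The last assertion is (E). Under (a) we have $\rho_V=0$, so (U) is also an equality. Under (b) it need not be: if $v_1$ is a random sign and $v_2$ is an independent standard Gaussian, then $J_V(e_1)=2=\delta^2d$ while $\rho_V=2$.

*Proof.* By homogeneity, assume $\|a\|=1$. Let $S=\|v\|^2$ and $Y=(a^\top v)^2$. Then

$$0\le Y\le S,\qquad \mathbb ES=\delta d,\qquad \mathbb EY=\delta,\qquad J_V(a)=\mathbb E[SY].$$

Under (a) or (b), one of the two factors is constant, so $J_V(a)=\mathbb ES\cdot\mathbb EY=\delta^2d$.

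Now suppose that $\rho_V=\operatorname{Var}S$ is finite, and let $W=2Y-S$. Since $|W|\le S$ and $\mathbb EW=\delta(2-d)$,

$$\operatorname{Var}W\le\mathbb ES^2-\delta^2(d-2)^2=\rho_V+4\delta^2(d-1).\tag{2}$$

Therefore

$$\big|2(J_V(a)-\delta^2d)-\rho_V\big|=|\operatorname{Cov}(S,W)|\overset{(i)}{\le}\sqrt{\rho_V\big(\rho_V+4\delta^2(d-1)\big)},\tag{3}$$

where (i) uses the Cauchy–Schwarz inequality and Eq. (2). Dividing by $2$ gives Eq. (1). □

**On the Source of the Simplification** Ma & Huang (2025, Appendix B.1) apply Cauchy–Schwarz to the random vectors $(v^\top a)v-\delta a$ and $(\|v\|^2-\delta d)a$. The unknown $J_V(a)$ then appears on both sides, so they must solve a quadratic inequality and simplify its discriminant. With the scalar $W$, the unknown appears only once, and the square root in (U) is simply a bound on a product of two standard deviations. The conditions in (E) need no analysis of equality in Cauchy–Schwarz.

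## 3 The Failure of the Original Lower Bound

When $d=1$ or $\rho_V=0$, the lower half of Eq. (1) is (L). In all other cases it is strictly smaller. A distribution on four points shows that this gap is real.

**Example 3.1.** Let $d=2$. Let $v$ take each of the values $\pm e_1$ with probability $2/5$, and each of the values $\pm2e_2$ with probability $1/10$. Then $\mathbb E\,vv^\top=\frac45I_2$, so Assumption 2.1 holds with $\delta=\frac45$. However,

$$J_V(e_1)=\frac45<\frac{32}{25}=\delta^2d,$$

which contradicts (L). Here $\rho_V=\frac{36}{25}$, and Eq. (1) confines $J_V$ on unit vectors to $[\frac45,\frac{16}5]$. The two endpoints are $J_V(e_1)$ and $J_V(e_2)$.

The example extends to every dimension $d\ge2$ and every finite fourth moment.

**Proposition 3.2.** *Let $d\ge2$, $\delta>0$, and $a\ne0$.*

1. *For every $r\in[0,\infty)$, each of the two bounds on $J_V(a)$ in Eq. (1) is attained by a symmetric, finitely supported, $\delta$-unbiased $V$ with $\rho_V=r$. In particular, (L) has a counterexample for every $r>0$.*
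2. *The infimum of $J_V(a)$ over all $\delta$-unbiased $V$ is $\delta^2\|a\|^2$, and it is not attained.*

*Proof.* See Appendix B.1. □

Thus (L) overstates the true infimum by a factor of $d$.

**On the Gap in the Original Argument** To prove (L), Ma & Huang (2025, Appendix B.1) suppose that $J_V$ is too small at one vector $a$. They assign the same value to rotated copies of $a$, and then take a trace to reach a contradiction. However, Assumption 2.1 constrains only second moments, so $J_V$ need not be rotation invariant. In Example 3.1, a quarter turn changes its value from $\frac45$ to $\frac{16}5$.

## 4 Optimality of Fixed-Length and Directionally Aligned Perturbations

For $d\ge2$, Proposition 3.2 shows that neither family in (E) minimizes $J_V(a)$ over all $\delta$-unbiased distributions. Each family is nevertheless the exact solution set of a nearby problem.

**Proposition 4.1.** *Suppose that Assumption 2.1 holds and $\rho_V<\infty$.*

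1. *For every orthonormal basis $u_1,\dots,u_d$,*
$$\frac1d\sum_{j=1}^dJ_V(u_j)=\delta^2d+\frac{\rho_V}{d}.$$
*Consequently, $\max_{\|a\|=1}J_V(a)\ge\delta^2d$, with equality if and only if condition (a) holds.*
2. *Fix $a\ne0$. Suppose that the squared lengths of the components of $v$ along $a$ and orthogonal to $a$ have nonnegative covariance, as they do when the components are independent. Then (L) holds, with equality if and only if condition (b) holds.*

*Proof.* See Appendix B.2. □

The comparison that Ma & Huang (2025) draw among the standard perturbations remains correct. The spherical, Rademacher, random-coordinate, and exactly aligned perturbations all give $\delta^2d\|a\|^2$ by Theorem 2.2. The Gaussian $\mathcal N(0,\delta I_d)$ is rotation invariant with $\rho_V=2\delta^2d$, so Part 1 gives the larger value $\delta^2(d+2)\|a\|^2$.

## 5 Conclusion

In this work, we derived the upper bound of Ma & Huang (2025) from a single covariance, and their equality conditions from the factorization of an expectation. Their lower bound is false for $d\ge2$, and the same covariance supplies its sharp replacement. Fixed-length perturbations are precisely those that are optimal against the worst gradient direction. Directionally aligned perturbations are precisely the optimal ones under the correlation condition of Proposition 4.1.

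# Appendix

## A Related Works

**Fourth-Moment Inequalities** The closest work is Ma & Huang (2025), to whom (U) and (E) are due. The lower endpoint in Eq. (1) also occurs in their Appendix B.1, as the smaller root of their quadratic, just before the erroneous step. They credit Móri et al. (1994) for the idea of applying Cauchy–Schwarz with the centered squared norm as one factor, and we use that idea too. When $S$ is constant, Eq. (2) is a case of the variance bound of Bhatia & Davis (2000). Our contributions are the use of $W$ as the second factor, the refutation of (L), and the sharpness of Eq. (1).

**Independent Coordinates** Belouze (2022) shows that the Rademacher law is optimal among perturbations with independent, centered, unit-variance coordinates, which gives (L) in that class. Shukla & Shin (2023) express the error for i.i.d. coordinates in terms of their kurtosis. Our counterexamples have dependent coordinates.

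**Unbiased Sketches** The distributions in Appendix B.1 are ordinary importance-sampled coordinate directions. Sampling of this kind also underlies the optimal sketches of Bakong et al. (2026). The trace argument in Part 1 of Proposition 4.1 is standard, and it is the valid part of Ma and Huang's argument for (L). For related second-moment lower bounds on sketches of general rank, see Omiya et al. (2026) and the discussion in Liu (2026).

## B Deferred Proofs

By homogeneity we take $\|a\|=1$. We keep the notation $S$, $Y$, $W$ from the proof of Theorem 2.2.

### B.1 Proof of Proposition 3.2

*Proof.* Extend $u_1=a$ to an orthonormal basis $u_1,\dots,u_d$. For $p\in(0,1)$, set $p_1=p$ and $p_j=\frac{1-p}{d-1}$ for $j\ge2$. Draw an index $j$ with probability $p_j$, and let

$$v=\pm\sqrt{\delta/p_j}\;u_j$$

with an independent fair sign. Then $\mathbb E\,vv^\top=\delta\sum_ju_ju_j^\top=\delta I_d$, and

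$$J_V(a)=\frac{\delta^2}{p},\qquad\rho_V=p(1-p)\Big(\frac\delta p-\frac{\delta(d-1)}{1-p}\Big)^2=\frac{\delta^2(1-pd)^2}{p(1-p)}.\tag{4}$$

For Part 1, note that $|W|=S$, so Eq. (2) is an equality. Both $S$ and $W$ are affine functions of the indicator of $\{j=1\}$, so the Cauchy–Schwarz step in Eq. (3) is also an equality. Hence $J_V(a)$ is one of the two endpoints in Eq. (1).

The choice $p=1/d$ handles $r=0$. When $\rho_V>0$, the two endpoints lie strictly on opposite sides of $\delta^2d$. By Eq. (4), $J_V(a)$ is therefore the upper endpoint for $p<1/d$ and the lower endpoint for $p>1/d$. Finally, $\rho_V$ is continuous in $p$, vanishes at $p=1/d$, and tends to infinity as $p\to0$ and as $p\to1$. So it takes every value $r>0$ on each side of $1/d$.

For Part 2, every $\delta$-unbiased $V$ satisfies

$$J_V(a)=\mathbb E[SY]\ge\mathbb EY^2\ge(\mathbb EY)^2=\delta^2.$$

Letting $p\to1$ in Eq. (4) shows that $\delta^2$ is the infimum. If it were attained, $Y$ would be constant almost surely. Theorem 2.2 would then give $J_V(a)=\delta^2d>\delta^2$, a contradiction. □

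### B.2 Proof of Proposition 4.1

*Proof.* For Part 1, the identity $\sum_j(u_j^\top v)^2=S$ gives

$$\sum_{j=1}^dJ_V(u_j)=\mathbb ES^2=\delta^2d^2+\rho_V.$$

The maximum over unit vectors is thus at least $\delta^2d+\rho_V/d$. If it equals $\delta^2d$, then $\operatorname{Var}S=\rho_V=0$, which is (a).

For Part 2, the two squared lengths are $Y$ and $S-Y$. Hence

$$J_V(a)-\delta^2d=\operatorname{Cov}(S,Y)=\operatorname{Var}Y+\operatorname{Cov}(S-Y,Y)\ge\operatorname{Var}Y\ge0.$$

Equality in (L) forces $\operatorname{Var}Y=0$, which is (b). In both parts, the converse follows from Theorem 2.2. □

## C Limitations

Our results concern the limiting estimator $vv^\top a$. The distributions that approach the infimum in Proposition 3.2 depend on the direction of $a$, as exact alignment does, and their fourth moments diverge. We do not propose them as algorithms.

We also do not reprove the SGD guarantee of Ma & Huang (2025, Theorem 3.1). Its proof uses (U) and not (L), but its statement needs a separate correction for finite-difference bias. To see this, take $d=\delta=1$, $v\equiv1$, and $f(x)=x^2/2$. The estimator is $x+\mu/2$, so SGD started at $-\mu/2$ stays there, with optimality gap $\mu^2/8$. Part (b) of that theorem allows learning rates $\eta\le1/20$, and its bound on the gap tends to $2\eta\mu^2\le\mu^2/10$ as the number of iterations grows.
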